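# A CHARACTERISTIC METHOD FOR FULLY CONVEX BOLZA PROBLEMS WITH MEASURABLE TIME DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the subgradients of the value function of a Fully Convex Bolza problem with state constraints and without coercivity, when the data are only measurable in time. We assume a primal and a dual Slater condition, each asking for one feasible arc surrounded by a tube on which the cost can be kept integrable. The subgradients are then exactly those carried by the trajectories of bounded variation of a Hamiltonian system. This removes from a theorem of Hermosilla and Wolenski the semicontinuity of the constraints, the integrability hypothesis away from the Slater arcs, and the interiority conditions on the terminal costs. The Hamiltonian system acquires one-sided effective constraints and an ordered jump rule, and examples show that both are needed. When the effective constraints have nonempty interior, we also prove that the Slater conditions are equivalent to the existence and boundedness of the characteristics that solve a mixed boundary value problem.

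**Key words.** Fully convex Bolza problems, method of characteristics, discontinuous state constraints, impulsive Hamiltonian systems.

**AMS subject classifications.** 49N15, 49N25, 49K15

## 1. Introduction

We study how the subgradients of the value function of a Bolza problem evolve in time. Our setting is that of Fully Convex Bolza (FCB) problems: the running cost is convex in state and velocity together, and the terminal cost is convex. Both may take the value $+\infty$, so constraints are part of the data.

The duality theory of these problems is due to Rockafellar [11], who extended it to arcs of bounded variation in [13]. For autonomous coercive problems without state constraints, Rockafellar and Wolenski [15, Theorem 2.4] proved that the Hamiltonian flow transports the graph of the subdifferential of the value function. Hermosilla and Wolenski [6, Theorem 3.8] obtained this *characteristic method* for impulsive problems with state constraints. Discrete-time versions appear in [3, 1].

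The theorem in [6] needs upper semicontinuous state constraints and a Hamiltonian that is locally integrable in time throughout their interior. Together these force the constraints to move continuously, which excludes, for instance, an obstacle that is switched on at a given time. The theorem also needs both terminal costs to have domains with interior points. Its authors suggest that the assumptions on time might be weakened, and they leave the general nonautonomous Linear Quadratic case open.

The closest work in that direction is by Pennanen and Perkkiö [8]. Their duality theorem and Hamiltonian conditions allow some discontinuities. However, they retain inner semicontinuity and outer regularity of the constraints (one-sided for the primal), and their dual arcs are continuous.

Here the Lagrangian is only measurable in time, and both arcs may jump. Our main result, Theorem 3.5, is a characteristic method whose only hypothesis beyond convexity is the existence of one strictly feasible arc for each of the two problems. Strict feasibility is understood uniformly, as in (2.2) below. The theorem contains the characteristic methods of both [6] and [15]. Under the same hypothesis we prove strong duality, existence of minimizers and absence of a relaxation gap (Theorem 3.3). Theorem 3.6 is a converse: if the constraints are solid in the sense of Hypothesis 2.2, one nonempty bounded family of characteristics forces strict feasibility. Constraints that are not solid are not treated.

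The Hamiltonian system of [6] is not valid in this generality. The state constraints must be replaced by effective ones, which enter even the absolutely continuous part of the system. Moreover, at a discontinuity of the constraints it matters whether the state or the costate jumps first. Different orders can give different value functions, and each order has its own characteristic method. The two value functions of [6] correspond to the two extreme orders.

Several of our tools have earlier sources. The effective constraints are one-sided variants of the essential lower limits used for integral functionals in [2, 9]. Separate left and right jumps appear in the duality of [10]. The treatment of singular velocities follows [13], and the lower semicontinuity proof is a one-dimensional form of the blow-up method [4]. We also use Minty's parametrization of monotone graphs [7]. Theorem 3.6 is modeled on Gauvin's criterion for bounded multipliers [5].

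### 1.1. Notation and basic facts

The closed unit ball of $\mathbb R^n$ is $\mathbb B$. We write $\delta_C$, $\sigma_C$ and $\mathcal N_C$ for the indicator, the support function and the normal cone of a convex set, with $\mathcal N_C(a)=\emptyset$ if $a\notin C$. Other convex-analytic notation is that of [12]. We use the following facts on normal integrands: conjugates and lower semicontinuous (l.s.c.) inf-projections are normal, infima are measurable, minimizers can be selected measurably, and infimum and integral can be interchanged on $L^1$ spaces [14, 14.50, 14.47, 14.37, 14.60].

Fix $T>0$. Initial times $\tau$ lie in $[0,T)$. The *sides* of an interval $[s,t]$ are the symbols in
$$\Sigma[s,t]:=\{u^+ : s\le u<t\}\cup\{u^- : s<u\le t\}.$$
We put $\Sigma_\tau:=\Sigma[\tau,T]$ and $\Sigma:=\Sigma_0$. For $h=t^\pm$ let $t_h:=t$. An interval is *adjacent* to $t^+$ or to $t^-$ if it has the form $(t,t+\varepsilon)$ or $(t-\varepsilon,t)$, respectively.

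Arcs in $\mathbf{BV}$ are defined at every point of their interval, with no normalization at the jumps. We set $\|z\|:=\sup|z|+\operatorname{Var}z$. By Helly's theorem, a bounded sequence has a subsequence converging at every point. We write $z(h)$ for the one-sided limit at $h$, and
$$\Delta_{t^-}z:=z(t)-z(t^-),\qquad \Delta_{t^+}z:=z(t^+)-z(t).$$
Then
$$z(t)-z(s)=\int_s^t\dot z\,du+\int_s^t\pi_z\,d\mu+\sum_{h\in\Sigma[s,t]}\Delta_hz .$$
Here $\pi_z\,d\mu$ is the Cantor part. The measure $\mu$ is any finite atomless singular measure dominating the Cantor parts of the arcs under consideration. The space $\mathbf{PAC}$ consists of the arcs with no Cantor part and finitely many jumps, and $\mathbf{AC}$ of the absolutely continuous arcs.

**A set $\mathcal S\subseteq\Sigma$ is fixed throughout.** It is arbitrary, and it will encode the order of the jumps. For a pair of arcs $(x,y)$ define
$$(x^h,y^h):=\begin{cases}(x(t_h),\,y(h))&\text{if }h\in\mathcal S,\\ (x(h),\,y(t_h))&\text{if }h\notin\mathcal S.\end{cases}$$
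In both cases $\Delta_h(x\cdot y)=y^h\cdot\Delta_hx+x^h\cdot\Delta_hy$. The product rule therefore reads
$$[x\cdot y]_\tau^T=\int_\tau^T(y\cdot\dot x+x\cdot\dot y)\,dt+\int_\tau^T(y\cdot\pi_x+x\cdot\pi_y)\,d\mu+\sum_{h\in\Sigma_\tau}(y^h\cdot\Delta_hx+x^h\cdot\Delta_hy).\tag{1.1}$$

## 2. FCB problems

We consider the problem
$$\text{(P)}\qquad\text{minimize }\int_\tau^TL(t,x,\dot x)\,dt+g(x(T))\ \text{ over }x\in\mathbf{AC}\text{ with }x(\tau)=\xi .$$

**Hypothesis 2.1.** The function $g$ is proper, convex and l.s.c. on $\mathbb R^n$. The Lagrangian $L$ is a proper convex normal integrand: the epigraph of $L(t,\cdot,\cdot)$ is nonempty, closed, convex and measurable in $t$, and $L>-\infty$.

This hypothesis is always in force. The dual problem (D) has the same form, with initial condition $y(\tau)=-\eta$ and data
$$K(t,y,w):=\sup_{x,v}\{x\cdot w+v\cdot y-L(t,x,v)\},\qquad f(b):=g^*(-b).$$
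The Hamiltonian is $H_t(x,y):=\sup_v\{y\cdot v-L(t,x,v)\}$, and $\partial H_t$ is its concave-convex subdifferential. By [12, Theorem 37.5],
$$L(t,x,v)+K(t,y,w)=x\cdot w+y\cdot v\iff(-w,v)\in\partial H_t(x,y).\tag{2.1}$$
Exchanging $(L,g,\mathcal S)$ with $(K,f,\Sigma\setminus\mathcal S)$ exchanges the two problems. Thus each primal statement below has a dual counterpart, which we use without further comment.

### 2.1. Effective state constraints

The pointwise state constraint is $\mathbf X(t):=\{a: L(t,a,v)<\infty\text{ for some }v\}$, and $\mathbf Y(t)$ is defined likewise from $K$. These sets change when $L$ is modified on a null set of times, and they ignore integrability. We replace them using the nonnegative convex normal integrand
$$\Phi^L(t,a):=\min_v\big\{|v|+\max\{L(t,a,v),0\}\big\}.$$
The *effective constraint* at a side $h$ is the closed convex set
$$\mathcal X(h):=\operatorname{cl}\{a:\ \Phi^L(\cdot,a)\text{ is integrable on some interval adjacent to }h\}.$$
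The set $\mathcal Y(h)$ is defined in the same way from $\Phi^K$.

**Hypothesis 2.2.** For every $h\in\Sigma$, the sets $\mathcal X(h)$ and $\mathcal Y(h)$ have nonempty interior.

**Lemma 2.3.** *Assume Hypothesis 2.2.*

*(a) An arc $u\in\mathbf{BV}$ satisfies $u(h)\in\operatorname{int}\mathcal X(h)$ for all $h\in\Sigma$ if and only if there are $r>0$ and $\alpha\in L^1$ such that*
$$\Phi^L(t,u(t)+a)\le\alpha(t)\quad\text{for a.e. }t\text{ and all }a\in r\mathbb B.\tag{2.2}$$
*In that case $u(h)+r\mathbb B\subseteq\mathcal X(h)$. Some step function satisfies (2.2).*

*(b) If $x\in\mathbf{BV}$ and $\Phi^L(\cdot,x(\cdot))$ is integrable on $[\tau,T]$, then $x(h)\in\mathcal X(h)$ for all $h\in\Sigma_\tau$.*

*(c) There are a countable set $E\supseteq\{0,T\}$ and a countable family of **test pairs** $(q,I)$ with the following properties. In each pair, $q\in\mathbb Q^n$ and $I$ is an open interval on which $\Phi^L(\cdot,q)$ is integrable. The sets*
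$$\mathbf Q_L(h):=\{q:\ h\text{ is a side of }\bar I\text{ for some test pair }(q,I)\}$$
*satisfy $\mathbb Q^n\cap\operatorname{int}\mathcal X(h)\subseteq\mathbf Q_L(h)\subseteq\mathcal X(h)$, and $\mathbf Q_L(t^-)=\mathbf Q_L(t^+)$ for $t\notin E$.*

*Proof.* The set whose closure defines $\mathcal X(h)$ is convex, so it contains $\operatorname{int}\mathcal X(h)$. Any $a_h\in\operatorname{int}\mathcal X(h)$ is thus interior to a simplex with vertices in that set. By convexity there are $r_h>0$, an interval $I_h$ adjacent to $h$, and $\alpha_h\in L^1(I_h)$ with
$$\Phi^L(t,a)\le\alpha_h(t)\qquad(t\in I_h,\ |a-a_h|\le2r_h).\tag{2.3}$$

(a) By compactness, finitely many $I_h$ cover $[0,T]$ up to a finite set. Piecing together the corresponding values $a_h$ gives the step function. If $u(h)\in\operatorname{int}\mathcal X(h)$ for all $h$, take $a_h=u(h)$ and shrink $I_h$ until $|u-a_h|\le r_h$ there. The same covering argument gives (2.2). Conversely, assume (2.2) and let $|a|<r$. Then $u(h)+a\in u(t)+r\mathbb B$ on an interval adjacent to $h$, so $u(h)+a\in\mathcal X(h)$.

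(b) For $\lambda\in(0,1)$ put $c=(1-\lambda)x(h)+\lambda a_h$. On a small interval adjacent to $h$ we can write $c=(1-\lambda)x(t)+\lambda a(t)$ with $|a(t)-a_h|\le r_h$. Convexity and (2.3) give $c\in\mathcal X(h)$. Now let $\lambda\downarrow0$.

(c) For $q\in\mathbb Q^n$, let $O_q$ be the union of the open intervals in $(0,T)$ on which $\Phi^L(\cdot,q)$ is integrable. Let $E$ consist of $0$, $T$ and the endpoints of the components of all the sets $O_q$. As test pairs take all $(q,I)$ such that $\Phi^L(\cdot,q)\in L^1(I)$ and $I$ has its endpoints in $E\cup\mathbb Q$.

If $\Phi^L(\cdot,q)$ is integrable on an interval adjacent to $h$, then $t_h\in E$ or $t_h\in O_q$. In both cases $q\in\mathbf Q_L(h)$. This proves the first inclusion, and the second is clear. For $t\notin E$, both sets $\mathbf Q_L(t^\pm)$ equal $\{q:t\in O_q\}$. ∎

We use one set $E$ for both $L$ and $K$, and enlarge it by finitely many points when convenient. For $t\notin E$ we write $\mathbf Q_L(t)$, $\mathcal X(t)=\operatorname{cl}\mathbf Q_L(t)$, $\mathbf Q_K(t)$ and $\mathcal Y(t)$ for the common one-sided sets. Countable sets are negligible for $dt$ and $d\mu$.

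We fix step functions $\tilde x$ and $\tilde y$ satisfying (2.2) for $L$ and $K$, with common $r$ and $\alpha\ge1$. Whenever $u$ satisfies (2.2) for $K$, we have for a.e. $t$ and every $h$
$$L(t,x,v)\ge u(t)\cdot v+r|v|-\alpha(t)(1+|x|),\qquad\sigma_{\mathcal Y(h)}(d)\ge u(h)\cdot d+r|d|.\tag{2.4}$$
To get the first bound, choose for each $b\in r\mathbb B$ a vector $w$ with $|w|\le\alpha(t)$ and $K(t,u(t)+b,w)\le\alpha(t)$. Then apply Fenchel's inequality and maximize over $b$. Outside a countable set, the second bound also holds with $t$ in place of $h$.

### 2.2. Extended problems

Under Hypothesis 2.2 define
$$\hat L(t,x,v):=\inf_d\{L(t,x,v-d)+\sigma_{\mathcal Y(t)}(d)\}$$
and
$$J^L_\tau(x):=\int_\tau^T\hat L(t,x,\dot x)\,dt+\int_\tau^T\sigma_{\mathcal Y(t)}(\pi_x)\,d\mu+\sum_{h\in\Sigma_\tau}\sigma_{\mathcal Y(h)}(\Delta_hx).$$
The dual objects $\hat K$ and $J^K_\tau$ use $\mathcal X$ in place of $\mathcal Y$.

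**Lemma 2.4.** *Assume Hypothesis 2.2 and set $\theta(t,x,q):=\inf_w\{K(t,q,w)-w\cdot x\}$.*

*(a) For a.e. $t$ and all $x,v$, the infimum defining $\hat L$ is attained, and*
$$\hat L(t,x,v)=\sup_{q\in\mathbf Q_K(t)}\{q\cdot v-\theta(t,x,q)\}.\tag{2.5}$$

*(b) The functional $J_\tau^L:\mathbf{BV}\to\mathbb R\cup\{+\infty\}$ is well defined and convex. The negative parts of its integrands and summands contribute at most $C(1+\|x\|)$ in total. If $J^L_\tau(x)<\infty$, then $x(h)\in\mathcal X(h)$ for all $h\in\Sigma_\tau$.*

*Proof.* (a) The convex function $\theta(t,x,\cdot)$ has domain $\mathbf Y(t)$ and conjugate $L(t,x,\cdot)$. For a.e. $t$ we have $\mathbf Q_K(t)\subseteq\mathbf Y(t)$, and hence $\operatorname{int}\mathcal Y(t)\subseteq\mathbf Y(t)$.

If $\theta(t,x,\cdot)$ is improper, it equals $-\infty$ on $\operatorname{int}\mathcal Y(t)$, and both sides of (2.5) are $+\infty$. Otherwise the sum rule for conjugates [12, Theorem 16.4] gives $\hat L(t,x,\cdot)=(\theta(t,x,\cdot)+\delta_{\mathcal Y(t)})^*$, with attainment. By convexity, the supremum defining this conjugate can be restricted to $\operatorname{int}\mathcal Y(t)$. By continuity, it can then be restricted to rational points.

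(b) Measurability follows from (2.5) and from $\sigma_{\mathcal Y(t)}(d)=\sup_{q\in\mathbf Q_K(t)}q\cdot d$. If $d$ attains the infimum defining $\hat L$, then (2.4) gives
$$\hat L(t,x,v)\ge\tilde y(t)\cdot v+r|v-d|+r|d|-\alpha(t)(1+|x|).$$
With (2.4), this bounds the negative parts. Convexity is clear.

If $J^L_\tau(x)<\infty$, the same inequality bounds $|\dot x-d|$ and $|d|$ by an integrable function. Since $L(t,x,\dot x-d)\le\hat L(t,x,\dot x)+|\tilde y||d|$, the function $\Phi^L(\cdot,x(\cdot))$ is integrable. Lemma 2.3(b) now applies. ∎

### 2.3. Value functions

Finiteness of the cost constrains the one-sided limits of an arc, but not its values at the jump times. The set $\mathcal S$ says which of the two problems constrains these values. We call a primal arc $x$, or a dual arc $y$, *admissible* if, respectively,
$$x(t_h)\in\mathcal X(h)\quad\text{for }h\in\Sigma_\tau\cap\mathcal S,\qquad\qquad y(t_h)\in\mathcal Y(h)\quad\text{for }h\in\Sigma_\tau\setminus\mathcal S.$$
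The value functions are
$$V_\tau(\xi):=\inf\{J_\tau^L(x)+g(x(T)) : x\text{ admissible},\ x(\tau)=\xi\},$$
$$W_\tau(\eta):=\inf\{J_\tau^K(y)+f(y(T)) : y\text{ admissible},\ y(\tau)=-\eta\}.$$
We write $V^{\mathcal S}_\tau$ when the dependence on $\mathcal S$ matters.

For $x\in\mathbf{PAC}$, the unrelaxed cost is
$$\check J^L_\tau(x):=\int_\tau^TL(t,x,\dot x)\,dt+\sum_{h\in\Sigma_\tau}\sigma_{\mathcal Y(h)}(\Delta_hx)\ \ge\ J^L_\tau(x).$$
Let $\check V_\tau(\xi)$ be the infimum of $\check J^L_\tau(x)+g(x(T))$ over the $\mathbf{PAC}$ arcs that start at $\xi$ and jump only at sides outside $\mathcal S$. When such an arc has finite cost, it is admissible by Lemma 2.4(b). Hence $V_\tau\le\check V_\tau$. For $\mathcal S=\Sigma$, the function $\check V_\tau$ is the value function of (P).

## 3. Main results

### 3.1. Weak and strong duality

**Proposition 3.1.** *Under Hypotheses 2.1 and 2.2, admissible arcs satisfy*
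$$J^L_\tau(x)+J^K_\tau(y)\ge[x\cdot y]_\tau^T.\tag{3.1}$$
*Consequently $V_\tau(\xi)+W_\tau(\eta)\ge\xi\cdot\eta$, where the sum is $+\infty$ if either term is.*

*Proof.* We may assume that both costs are finite. Then $x^h\in\mathcal X(h)$ and $y^h\in\mathcal Y(h)$ for all $h\in\Sigma_\tau$. Also $x(t)\in\mathcal X(t)$ and $y(t)\in\mathcal Y(t)$ outside a countable set. So each singular term of (1.1) is at most the corresponding support function.

Let $d$ and $e$ attain the infima in $\hat L(t,x,\dot x)$ and $\hat K(t,y,\dot y)$. Then $\hat L+\hat K-y\cdot\dot x-x\cdot\dot y$ is the sum of the nonnegative quantities
$$\begin{gathered}L(t,x,\dot x-d)+K(t,y,\dot y-e)-y\cdot(\dot x-d)-x\cdot(\dot y-e),\\ \sigma_{\mathcal Y(t)}(d)-y\cdot d,\qquad\sigma_{\mathcal X(t)}(e)-x\cdot e .\end{gathered}\tag{3.2}$$
This proves (3.1). For the last claim, add $g(x(T))+f(y(T))\ge-x(T)\cdot y(T)$. ∎

**Hypothesis 3.2** (Slater conditions). There are $\bar x,\bar y\in\mathbf{PAC}$ on $[0,T]$ such that:

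(i) $\bar x$ jumps only at sides outside $\mathcal S$, $\ \check J^L_0(\bar x)+g(\bar x(T))<\infty$, and $\bar x(h)\in\operatorname{int}\mathcal X(h)$ for all $h\in\Sigma$;

(ii) $\bar y$ jumps only at sides in $\mathcal S$, $\ \check J^K_0(\bar y)+f(\bar y(T))<\infty$, and $\bar y(h)\in\operatorname{int}\mathcal Y(h)$ for all $h\in\Sigma$.

This hypothesis implies Hypothesis 2.2. Its interiority requirements are equivalent to the tube condition (2.2). If the two arcs are absolutely continuous, it holds for every $\mathcal S$.

**Theorem 3.3.** *Under Hypotheses 2.1 and 3.2, for every $\tau\in[0,T)$ the functions $V_\tau$ and $W_\tau$ are proper, convex, l.s.c. and conjugate to each other. The infima defining them are attained when finite, and $V_\tau=\operatorname{cl}\check V_\tau$.*

In particular, $V_\tau$ and $\check V_\tau$ have the same values and subgradients on the relative interior of $\operatorname{dom}V_\tau$. For $\mathcal S=\Sigma$, the next theorem therefore also describes the original problem (P) there.

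### 3.2. The characteristic method

**Definition 3.4.** A pair of $\mathbf{BV}$ arcs $(x,y)$ is a *Hamiltonian trajectory* on $[\tau,T]$ if:

a) for a.e. $t$,
$$(-\dot y(t),\dot x(t))\in\partial H_t(x(t),y(t))+\big[-\mathcal N_{\mathcal X(t)}(x(t))\big]\times\mathcal N_{\mathcal Y(t)}(y(t));$$

b) $\pi_x(t)\in\mathcal N_{\mathcal Y(t)}(y(t))$ and $\pi_y(t)\in\mathcal N_{\mathcal X(t)}(x(t))$ for $\mu$-a.e. $t$;

c) $\Delta_hx\in\mathcal N_{\mathcal Y(h)}(y^h)$ and $\Delta_hy\in\mathcal N_{\mathcal X(h)}(x^h)$ for every $h\in\Sigma_\tau$.

It is a *characteristic* if also $-y(T)\in\partial g(x(T))$.

Suppose, for example, that both sides of $t$ belong to $\mathcal S$. Then c) describes three consecutive moves:

1. The state jumps, normally to $\mathcal Y(t^-)$, to a point $x(t)\in\mathcal X(t^-)\cap\mathcal X(t^+)$.
2. The costate jumps, normally to this intersection.
3. The state jumps again, normally to $\mathcal Y(t^+)$.

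If neither side belongs to $\mathcal S$, state and costate exchange roles.

**Theorem 3.5.** *Assume Hypotheses 2.1 and 3.2. Let $\tau\in[0,T)$ and $\xi,\eta\in\mathbb R^n$. Then $\eta\in\partial V_\tau(\xi)$ if and only if there is a characteristic $(x,y)$ on $[\tau,T]$ with*
$$(x(\tau),y(\tau))=(\xi,-\eta).$$
*For any such characteristic, $x$ and $y$ are optimal for $V_\tau(\xi)$ and $W_\tau(\eta)$, and $-y(t)\in\partial V_t(x(t))$ for every $t\in[\tau,T)$.*

For $z\in\mathbb R^n$, let $\mathcal C_\tau(z)$ be the set of characteristics on $[\tau,T]$ with $x(\tau)-y(\tau)=z$.

**Theorem 3.6.** *Under Hypotheses 2.1 and 2.2, the following are equivalent:*

*(a) Hypothesis 3.2 holds.*

*(b) $\mathcal C_\tau(z)$ is nonempty and bounded in $\mathbf{BV}\times\mathbf{BV}$ for all $\tau\in[0,T)$ and $z\in\mathbb R^n$.*

*(c) $\mathcal C_0(z)$ is nonempty and bounded for some $z\in\mathbb R^n$.*

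### 3.3. The continuous case

The hypotheses of [6] include the following three.

- **(R1)** The maps $t\mapsto\overline{\mathbf X(t)}$ and $t\mapsto\overline{\mathbf Y(t)}$ are upper semicontinuous.
- **(R2)** The function $s\mapsto H_s(a,b)$ is integrable near $t$ whenever $a\in\operatorname{int}\mathbf X(t)$ and $b\in\operatorname{int}\mathbf Y(t)$.
- **(R3)** There are $\mathbf{AC}$ arcs of finite cost with $\bar x(t)\in\operatorname{int}\mathbf X(t)$ and $\bar y(t)\in\operatorname{int}\mathbf Y(t)$ for all $t$, ending in $\operatorname{int}\operatorname{dom}g$ and $\operatorname{int}\operatorname{dom}f$, respectively.

**Proposition 3.7.** *Under Hypothesis 2.1 and (R1)–(R3), we have $\mathcal X(h)=\overline{\mathbf X(t_h)}$ and $\mathcal Y(h)=\overline{\mathbf Y(t_h)}$, and Hypothesis 3.2 holds for every $\mathcal S$. The functions $V^\Sigma_\tau$ and $V^\emptyset_\tau$ are the functions $\mathbf V_\tau$ and $\mathbb V_\tau$ of [6]. For these two choices of $\mathcal S$, Theorem 3.5 reduces to Theorems 3.8 and 3.10 of [6], with $\tau<T$.*

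**Remark 3.8.** In [15] the data are autonomous and $\mathbf X=\mathbf Y=\mathbb R^n$. Then $\mathcal X=\mathcal Y=\mathbb R^n$, and arcs of finite cost are absolutely continuous. Hypothesis 3.2 only asks that (P) and (D) be feasible from some initial points, which holds by [15, Theorems 2.1 and 5.1]. After time reversal, Theorem 3.5 thus gives [15, Theorem 2.4] for every proper convex l.s.c. $g$. Condition (R3) prevents this in [6].

## 4. The Linear Quadratic case

Let $A_t,B_t,Q_t,R_t$ be bounded measurable matrix functions. Assume that $Q_t$ is symmetric and uniformly positive definite, and that $R_t$ is symmetric positive semidefinite. Let $\mathbf Z(t)$ and $\mathbf U(t)$ be measurable maps with nonempty closed convex values, and let $g$ be a positive definite quadratic form. The Lagrangian is
$$L(t,x,v)=\tfrac12x\cdot Q_tx+\delta_{\mathbf Z(t)}(x)+\inf\{\tfrac12u\cdot R_tu:\ u\in\mathbf U(t),\ v=A_tx+B_tu\}.$$

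**Corollary 4.1.** *Suppose that, for some $\rho>0$:*

*(i) there is a square integrable control $\bar u(t)\in\mathbf U(t)$ with a trajectory $\bar x$ such that $\bar x(t)+\rho\mathbb B\subseteq\mathbf Z(t)$ a.e.;*

*(ii) there are a Lipschitz arc $\bar y$ and $\gamma\in L^1$ such that*
$$\tfrac12u\cdot R_tu-\bar y(t)\cdot B_tu\ge\rho|u|-\gamma(t)\qquad\text{for all }t\text{ and all }u\in\mathbf U(t).$$

*Then the conclusions of Theorems 3.3 and 3.5 hold for every $\mathcal S$.*

*Proof.* By (ii), the minimization defining $L$ is level-bounded in $u$, locally uniformly in $(x,v)$. Hence $L$ is l.s.c., and Hypothesis 2.1 holds. The velocities $A_t(\bar x+a)+B_t\bar u$, with $|a|\le\rho$, show that $\bar x$ has finite cost and satisfies (2.2). Next,
$$K(t,y,w)=\sup_{x\in\mathbf Z(t)}\{(w+A_t^\top y)\cdot x-\tfrac12x\cdot Q_tx\}+\sup_{u\in\mathbf U(t)}\{y\cdot B_tu-\tfrac12u\cdot R_tu\}.$$
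The first supremum is at most $C|w+A_t^\top y|^2$. The second is at most $\gamma(t)$ when $|B_t^\top(y-\bar y(t))|\le\rho$. Thus $\bar y$ has finite cost and satisfies (2.2) for $K$. ∎

For example, take $R_t=0$, $\mathbf U(t)=[0,\infty)$ and $B_t=(\cos\phi(t),\sin\phi(t))^\top$, where $\phi$ is any measurable function with $|\phi|\le\pi/3$. Then (ii) holds with $\bar y=(-1,0)$ and $\rho=1/2$. The dual constraints are half-planes, and they violate (R1) unless $\phi$ is constant.

## 5. Optimality conditions and existence

Hypotheses 2.1 and 2.2 are in force in this section, and $\tau$ and $z$ are fixed. We add to $E$ the time $\tau$ and the discontinuities of $\tilde x$ and $\tilde y$.

Whenever Hypothesis 3.2 is assumed, we also add the discontinuities of $\bar x$ and $\bar y$. We then adjust $r$ and $\alpha$ so that these two arcs satisfy (2.2), and so that $\alpha$ dominates $|\dot{\bar x}|$, $|\dot{\bar y}|$, $L(t,\bar x,\dot{\bar x})$ and $K(t,\bar y,\dot{\bar y})$.

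### 5.1. Optimality conditions

For admissible arcs set
$$P(x):=J^L_\tau(x)+g(x(T))+\tfrac12|x(\tau)-z|^2,$$
$$D(y):=J^K_\tau(y)+f(y(T))+\tfrac12|y(\tau)|^2+z\cdot y(\tau).$$

**Lemma 5.1.** *A pair $(x,y)$ is a Hamiltonian trajectory if and only if both arcs are admissible and (3.1) is an equality. Moreover, admissible arcs satisfy $P(x)+D(y)\ge0$, with equality exactly when $(x,y)\in\mathcal C_\tau(z)$.*

*Proof.* Equality in (3.1) forces equality in every term of the proof of Proposition 3.1. For the singular terms, this gives b) and c) of Definition 3.4. By (2.1), the vanishing of (3.2) gives a).

Conversely, c) implies admissibility. Condition a) supplies $d$ and $e$ for which (3.2) vanishes, so $\hat L+\hat K\le y\cdot\dot x+x\cdot\dot y$ a.e. With b), c) and (1.1), this gives the reverse of (3.1).

Finally, $P(x)+D(y)$ is the sum of the nonnegative terms
$$\begin{gathered}J^L_\tau(x)+J^K_\tau(y)-[x\cdot y]_\tau^T,\qquad g(x(T))+f(y(T))+x(T)\cdot y(T),\\ \tfrac12|x(\tau)-y(\tau)-z|^2 .\end{gathered}$$
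The second vanishes exactly when $-y(T)\in\partial g(x(T))$. ∎

### 5.2. Lower semicontinuity

Let $(q,I)$ be a test pair for $K$ and let $m\in\mathbb N$. For a.e. $t\in I$ put
$$\theta_m(t,x,q):=\min\{K(t,q,w)-w\cdot x:\ |w|\le m+\Phi^K(t,q)\}.$$
This function is concave in $x$ and has the integrable Lipschitz constant $m+\Phi^K(t,q)$. At $x=0$ it is bounded above by $\Phi^K(t,q)$, and bounded below by an integrable function because of (2.4). Also $\theta_m\downarrow\theta$ as $m\to\infty$.

Let $x\in\mathbf{BV}$ and let $A$ be a real function of bounded variation on $[\tau,T]$. We say that $(x,A)$ *passes the test* $(q,I,m)$ if
$$A(t)-A(s)\ge q\cdot(x(t)-x(s))-\int_s^t\theta_m(u,x(u),q)\,du\qquad\text{for all }s<t\text{ in }\bar I\cap[\tau,T].\tag{5.1}$$
The pairs passing a given test form a convex set. This set is closed under bounded pointwise convergence, by dominated convergence.

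If $J^L_\tau(x)<\infty$, the *accumulated cost* $A(t)$ of $x$ is the part of $J^L_\tau(x)$ that comes from $[\tau,t]$ and its sides. By (2.5) and Lemma 2.3(c), this pair $(x,A)$ passes every test.

**Lemma 5.2.** *Let $x_k$ and $A_k$ be bounded sequences in $\mathbf{BV}$, with $x_k\to x$ pointwise. Suppose that each test is passed by $(x_k,A_k)$ for all large $k$. Then*
$$J^L_\tau(x)\le\liminf_k\,\big(A_k(T)-A_k(\tau)\big).$$
*In particular, $J^L_\tau$ is l.s.c. along bounded, pointwise convergent sequences.*

*Proof.* Pass to a subsequence that realizes the lower limit and along which $A_k\to A$ pointwise. Then $(x,A)$ passes every test. Inequality (5.1) says that $A-q\cdot x+\int\theta_m$ is nondecreasing on $\bar I\cap[\tau,T]$. Its derivative, its Cantor part and its one-sided jumps there are therefore nonnegative:
$$\dot A\ge q\cdot\dot x-\theta_m(t,x,q)\ \text{ a.e.},\qquad\pi_A\ge q\cdot\pi_x\ \ \mu\text{-a.e.},\qquad\Delta_hA\ge q\cdot\Delta_hx .$$
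Take suprema over the countably many tests. By (2.5) and Lemma 2.3(c), on $[\tau,T]$ we obtain
$$\dot A\ge\hat L(t,x,\dot x),\qquad\pi_A\ge\sigma_{\mathcal Y(t)}(\pi_x),\qquad\Delta_hA\ge\sigma_{\mathcal Y(h)}(\Delta_hx).$$
Integrating and summing gives $A(T)-A(\tau)\ge J^L_\tau(x)$.

For the last claim, use the accumulated costs. By Lemma 2.4(b), they are bounded in $\mathbf{BV}$ whenever $J^L_\tau(x_k)$ is bounded above. ∎

### 5.3. Truncated problems

Enumerate the test pairs for $L$ as $(q_j,I_j)$, and put
$$\beta_k:=k\alpha+\sum_{j\le k}\Phi^L(\cdot,q_j)\mathbf 1_{I_j}\in L^1 .$$
Let $L_k(t,x,v)$ equal $L(t,x,v)$ when $|x|\le k$ and $|v|\le\beta_k(t)$, and $+\infty$ otherwise. Let $K_k$ be its dual Lagrangian. For large $k$, the points used to prove (2.4) survive the truncation, so
$$K_k(t,y,w)\ge\tilde x(t)\cdot w+r|w|-\alpha(t)(1+|y|).\tag{5.2}$$
The same holds with $\bar x$ under Hypothesis 3.2. From now on, $k$ is always this large.

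The choice of $\beta_k$ has the following effect. Let $k\ge\max\{j,m,|q_j|\}$. For a.e. $t\in I_j$, restricting the supremum that defines $K_k$ gives
$$K_k(t,y,w)\ge q_j\cdot w-\min\{L(t,q_j,v)-v\cdot y:\ |v|\le m+\Phi^L(t,q_j)\}.$$
Hence, for every $y\in\mathbf{AC}$, the pair $\big(y,\int_\tau^{\,\cdot}K_k(t,y,\dot y)\,dt\big)$ passes the dual test $(q_j,I_j,m)$.

Choose increasing finite sets $F_k$ whose union is the countable set $F:=\{h\in\Sigma_\tau\setminus\mathcal S:t_h\in E\}$. For $y\in\mathbf{AC}$ define
$$D_k(y):=\int_\tau^TK_k(t,y,\dot y)\,dt+k\sum_{h\in F_k}\operatorname{dist}(y(t_h),\mathcal Y(h))+f(y(T))+\tfrac12|y(\tau)|^2+z\cdot y(\tau).$$
For $x\in\mathbf{PAC}$ jumping only at sides in $F_k$, with $|\Delta_hx|\le k$, define
$$P_k^{u,\nu}(x):=\int_\tau^TL_k(t,x-u,\dot x-\nu)\,dt+\sum_{h\in F_k}\sigma_{\mathcal Y(h)}(\Delta_hx)+g(x(T))+\tfrac12|x(\tau)-z|^2 .$$
Here $u$ and $\nu/\beta_k$ are bounded measurable functions. We write $P_k:=P_k^{0,0}$.

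**Lemma 5.3.** *If the infimum below is not $-\infty$, then it is finite and*
$$\inf_{y\in\mathbf{AC}}\Big\{D_k(y)+\int_\tau^T(u\cdot\dot y+\nu\cdot y)\,dt\Big\}=-\min_xP_k^{u,\nu}(x).$$

*Proof.* We use the Fenchel–Rockafellar theorem [16, Section 2.8]. It states that if $\Xi$ is proper and convex, $\mathcal A$ is a bounded linear map between Banach spaces, and $\Theta$ is finite, convex and continuous, then
$$\inf(\Xi+\Theta\circ\mathcal A)=-\min_\omega\{\Theta^*(\omega)+\Xi^*(-\mathcal A^*\omega)\}.$$
Take $\Xi(y)=f(y(T))$ on $\mathbf{AC}$, and
$$\mathcal Ay=\big(y,\dot y,(y(t_h))_{h\in F_k},y(\tau)\big)\in L^1(\beta_k\,dt)^n\times(L^1)^n\times(\mathbb R^n)^{F_k}\times\mathbb R^n .$$
Let $\Theta$ collect the remaining terms of the objective. The integrand $K_k$ has Lipschitz constants $\beta_k(t)$ in $y$ and $k$ in $w$. The function $K_k(t,0,0)=-\min L_k(t,\cdot,\cdot)$ is integrable by (2.2) and (2.4). So $\Theta$ is finite and continuous.

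A dual element is $\omega=(v,s,(d_h),e)$, with $v/\beta_k$ and $s$ essentially bounded. Interchanging supremum and integral gives
$$\Theta^*(\omega)=\int_\tau^TL_k(t,s-u,v-\nu)\,dt+\sum_{h\in F_k}(\sigma_{\mathcal Y(h)}+\delta_{k\mathbb B})(d_h)+\tfrac12|e-z|^2 .$$
Let $x\in\mathbf{PAC}$ satisfy $x(\tau)=e$ and $\dot x=v$, with jumps $d_h$ at the sides $h\in F_k$ and no others. By (1.1),
$$\langle\omega,\mathcal Ay\rangle=x(T)\cdot y(T)+\int_\tau^T(s-x)\cdot\dot y\,dt.$$
Since $y(T)$ and $\dot y$ vary independently, $\Xi^*(-\mathcal A^*\omega)$ equals $g(x(T))$ if $s=x$ a.e., and $+\infty$ otherwise. ∎

The next lemma is used twice: once with $\lambda_k=1$, and once with $\lambda_k\to0$.

**Lemma 5.4.** *Let $y^*$ be admissible with $D(y^*)<\infty$. Let $y_k\in\mathbf{AC}$ and $\lambda_k\in(0,1]$, with $k$ running through any infinite set of indices. Suppose that $\lambda_k\|y_k\|$ and $\lambda_kD_k(y_k)$ are bounded above, and that*
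$$p_k:=(1-\lambda_k)y^*+\lambda_ky_k\to p\quad\text{pointwise.}$$
*Then there is an admissible arc $y$ that agrees with $p$ on $E\cap[\tau,T]$ and outside a countable set, such that*
$$D(y)\le\liminf_k\,\{(1-\lambda_k)D(y^*)+\lambda_kD_k(y_k)\}.$$

*Proof.* Let $A^*$ be the accumulated cost of $y^*$, and let $A_k(t)=\int_\tau^tK_k(s,y_k,\dot y_k)\,ds$. By (5.2), the negative variation of $\lambda_kA_k$ is bounded. The endpoint terms of $D_k$ have an affine minorant. The upper bound on $\lambda_kD_k(y_k)$ therefore shows that $\lambda_kA_k$ is bounded in $\mathbf{BV}$, and that
$$\lambda_k\operatorname{dist}(y_k(t_h),\mathcal Y(h))\le C/k\qquad(h\in F_k).$$
By convexity of the distance, $p(t_h)\in\mathcal Y(h)$ for all $h\in F$.

Again by convexity, each dual test is eventually passed by $(p_k,(1-\lambda_k)A^*+\lambda_kA_k)$. The endpoint terms are convex and l.s.c. So Lemma 5.2 gives the desired inequality for the expression that defines $D$, evaluated at $p$. In particular, $p(h)\in\mathcal Y(h)$ for all $h\in\Sigma_\tau$.

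Put $y(t):=p(t^-)$ for $t\in(\tau,T)\setminus E$, and $y(t):=p(t)$ otherwise. For $t\notin E$, the effective constraints on the two sides of $t$ coincide. Hence $y$ is admissible, and subadditivity of $\sigma_{\mathcal X(t)}$ gives $J^K_\tau(y)\le J^K_\tau(p)$. ∎

### 5.4. Existence of characteristics

**Lemma 5.5.** *Under Hypothesis 3.2 there are $c,C>0$ such that admissible primal arcs satisfy*
$$c\|x\|\le J^L_\tau(x)+g(x(T))+C(1+|x(\tau)|).\tag{5.3}$$
*Moreover, with constants that depend on $z$ but not on large $k$,*
$$c\|x\|\le P(x)+C,\qquad c\|y\|\le D(y)+C,\qquad c\|y\|\le D_k(y)+C\tag{5.4}$$
*on the respective domains.*

*Proof.* Fenchel's inequality at $(\bar y,\dot{\bar y})$, together with (2.4) for $u=\bar y$, gives
$$L(t,x,v)-\bar y\cdot v-\dot{\bar y}\cdot x+\alpha\ge\max\{0,\ r|v|-2\alpha|x|\}.$$
The same holds for $\hat L$, because $\sigma_{\mathcal Y(t)}(d)\ge\bar y(t)\cdot d+r|d|$ for a.e. $t$. For an admissible arc of finite cost, put
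$$M:=\int_\tau^T\max\{0,\ r|\dot x|-2\alpha|x|\}\,dt+r\int_\tau^T|\pi_x|\,d\mu+r\sum_{h\in\Sigma_\tau}|\Delta_hx| .$$
Since $\bar y$ jumps only at sides in $\mathcal S$, we have $\bar y^h=\bar y(h)$ for every $h$. Thus (1.1) and (2.4) give
$$J^L_\tau(x)\ge M-\|\alpha\|_{L^1}+[x\cdot\bar y]_\tau^T-\sum_{h\in\Sigma_\tau\cap\mathcal S}x(t_h)\cdot\Delta_h\bar y .$$
Admissibility gives $x(t_h)\cdot\Delta_h\bar y\le\sigma_{\mathcal X(h)}(\Delta_h\bar y)<\infty$. Also $g(x(T))+x(T)\cdot\bar y(T)\ge-f(\bar y(T))$. Therefore
$$M\le J^L_\tau(x)+g(x(T))+C(1+|x(\tau)|).$$
On the other hand,
$$r\operatorname{Var}(x;[\tau,t])\le M+2\int_\tau^t\alpha|x|\,ds .$$
Gronwall's lemma yields $\|x\|\le C(M+|x(\tau)|)$, which proves (5.3). The quadratic term absorbs $C|x(\tau)|$, and the first two bounds in (5.4) follow.

For $D_k$, repeat the argument with $K_k$ and $\bar x$. For large $k$ we have $L_k(t,\bar x,\dot{\bar x})\le\alpha$, the bound (5.2) holds with $\bar x$, and $F_k$ contains every side in $\Sigma_\tau$ at which $\bar x$ jumps. In place of admissibility use
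$$y(t_h)\cdot\Delta_h\bar x\le\sigma_{\mathcal Y(h)}(\Delta_h\bar x)+k\operatorname{dist}(y(t_h),\mathcal Y(h)),$$
which holds once $k\ge|\Delta_h\bar x|$. ∎

**Proposition 5.6.** *Under Hypothesis 3.2, the set $\mathcal C_\tau(z)$ is nonempty and bounded, and*
$$\inf_\xi\{\check V_\tau(\xi)+\tfrac12|\xi-z|^2\}=\inf_\xi\{V_\tau(\xi)+\tfrac12|\xi-z|^2\}.\tag{5.5}$$

*Proof.* By (5.4), $D_k$ is bounded below. Lemma 5.3 gives $x_k$ and $y_k$ with $P_k(x_k)+D_k(y_k)\le1/k$. The arc $x_k$ is admissible, and $P(x_k)\le P_k(x_k)$. By (5.4), both sequences of arcs and both sequences of values are bounded. Pass to a subsequence along which the values converge and the arcs converge pointwise.

The limit $x$ of $x_k$ is admissible, and $P(x)\le\lim P_k(x_k)$ by Lemma 5.2. Lemma 5.4, with $\lambda_k=1$ and $y^*=\bar y$, gives an admissible $y$ with $D(y)\le\lim D_k(y_k)$. Hence $P(x)+D(y)\le0$, and $(x,y)\in\mathcal C_\tau(z)$ by Lemma 5.1. Every element of $\mathcal C_\tau(z)$ satisfies $P+D=0$, so (5.4) bounds this set.

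All the inequalities in the limit must be equalities, so $\lim P_k(x_k)=P(x)=\min P$. Since
$$P_k(x_k)\ge\check V_\tau(x_k(\tau))+\tfrac12|x_k(\tau)-z|^2,$$
we obtain "$\le$" in (5.5). The other inequality follows from $V_\tau\le\check V_\tau$. ∎

## 6. Proof of the main results

### 6.1. Proof of Theorem 3.5

*Sufficiency.* Let $(x,y)$ be a characteristic starting at $(\xi,-\eta)$. Lemma 5.1 and the terminal condition give
$$V_\tau(\xi)+W_\tau(\eta)\le J^L_\tau(x)+g(x(T))+J^K_\tau(y)+f(y(T))=\xi\cdot\eta .$$
By Proposition 3.1, both arcs are optimal and
$$V_\tau(\xi)+W_\tau(\eta)=\xi\cdot\eta,\qquad\eta\in\partial V_\tau(\xi),\qquad\xi\in\partial W_\tau(\eta).\tag{6.1}$$
The restriction of a characteristic to $[t,T]$ is again a characteristic. This proves the last assertion of the theorem.

*Necessity.* Let $\eta\in\partial V_\tau(\xi)$. Proposition 5.6 gives a characteristic in $\mathcal C_\tau(\xi+\eta)$. Write its initial point as $(\xi',-\eta')$. Then $\xi'+\eta'=\xi+\eta$, and $\eta'\in\partial V_\tau(\xi')$ by sufficiency. Monotonicity of the subdifferential gives
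$$0\le(\xi-\xi')\cdot(\eta-\eta')=-|\xi-\xi'|^2 .$$
Thus $(\xi',\eta')=(\xi,\eta)$. ∎

### 6.2. Proof of Theorem 3.3

The function $V_\tau$ is convex, and it is proper by (5.3) and Hypothesis 3.2. Consider admissible arcs $x_j$ with $x_j(\tau)\to\xi$ and with costs bounded above. They are bounded by (5.3). Helly's theorem and Lemma 5.2 give an admissible arc from $\xi$ whose cost is at most the lower limit of their costs. This proves lower semicontinuity and attainment. The same holds for $W_\tau$.

By Theorem 3.5 and its dual version, $\partial W_\tau=(\partial V_\tau)^{-1}=\partial V_\tau^*$. Proper convex l.s.c. functions with the same subdifferential differ by a constant [12, Theorem 24.9]. By (6.1), the constant is zero.

Finally, (5.5) holds for every $z$. So the convex functions $\check V_\tau+\frac12|\cdot|^2$ and $V_\tau+\frac12|\cdot|^2$ have the same conjugate. Taking biconjugates gives $\operatorname{cl}\check V_\tau=V_\tau$. ∎

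### 6.3. Proof of Theorem 3.6

Proposition 5.6 shows that (a) implies (b), and (b) implies (c). Assume (c), take $\tau=0$, and fix $(x^*,y^*)\in\mathcal C_0(z)$. By Lemma 5.1, $y^*$ minimizes $D$, and $(x^*,y)\in\mathcal C_0(z)$ for every minimizer $y$ of $D$. The set of minimizers of $D$ is therefore bounded. By symmetry, it suffices to construct $\bar x$.

*Step 1. For some large $k$,*
$$D_k(y)\ge\|y\|/k-k\qquad\text{for all }y\in\mathbf{AC}.\tag{6.2}$$
Let $0=s_0<\dots<s_N=T$ be points of $E$ between which $\tilde x$ is constant. Define the seminorm
$$\ell(y):=\sum_i|y(s_i)|+\int_0^T\alpha|y|\,dt .$$
It is continuous under bounded pointwise convergence. For $y\in\mathbf{AC}$ we have $|\int\tilde x\cdot\dot y\,dt|\le C\ell(y)$. So (5.2) gives, uniformly in large $k$,
$$c\|y\|\le D_k(y)+C(1+\ell(y)).$$

Suppose that (6.2) fails at some $y_k$ for every large $k$, and put $\ell_k:=\ell(y_k)$. Then
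$$(c-1/k)\|y_k\|+k\le C(1+\ell_k).$$
Hence $\ell_k\to\infty$, $\ \|y_k\|\le C'\ell_k$, and $D_k(y_k)/\ell_k\le C'/k$. Along a subsequence, $y_k/\ell_k\to y_\infty$ pointwise, with $\ell(y_\infty)=1$.

Given $\lambda>0$, apply Lemma 5.4 with $\lambda_k=\lambda/\ell_k$. It gives an admissible arc $y^\lambda$ with $D(y^\lambda)\le D(y^*)$ and
$$\ell(y^\lambda)=\ell(y^*+\lambda y_\infty)\ge\lambda-\ell(y^*).$$
These arcs form an unbounded family of minimizers of $D$, a contradiction.

*Step 2. Construction of $\bar x$.* Fix $k$ as in (6.2) and a point $b_0\in\operatorname{dom}g$. Select a measurable $\tilde v$ with $|\tilde v|\le\alpha$ and $L(t,\tilde x,\tilde v)\le\alpha$. Put
$$u=\varepsilon(\tilde x-b_0),\qquad\nu=\varepsilon\tilde v .$$
For small $\varepsilon>0$ we have $|\int(u\cdot\dot y+\nu\cdot y)\,dt|\le\|y\|/k$ for all $y\in\mathbf{AC}$. By (6.2) and Lemma 5.3, some $x$ satisfies $P_k^{u,\nu}(x)<\infty$.

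Define $\bar x:=(x+\varepsilon b_0)/(1+\varepsilon)$. This $\mathbf{PAC}$ arc jumps only at sides outside $\mathcal S$, its jumps have finite cost, and $\bar x(T)\in\operatorname{dom}g$. Moreover,
$$(\bar x,\dot{\bar x})=\tfrac1{1+\varepsilon}(x-u,\ \dot x-\nu)+\tfrac{\varepsilon}{1+\varepsilon}(\tilde x,\tilde v)\quad\text{a.e.}$$
By convexity of $L$, we get $\check J^L_0(\bar x)<\infty$. The function $\Phi^L(\cdot,x-u)$ is integrable and $\tilde x$ satisfies (2.2). By convexity of $\Phi^L$, the arc $\bar x$ satisfies (2.2) with radius $\varepsilon r/(1+\varepsilon)$. Lemma 2.3(a) now gives Hypothesis 3.2(i). ∎

### 6.4. Proof of Proposition 3.7

Let $a\in\operatorname{int}\mathbf X(t)$ and $b\in\operatorname{int}\mathbf Y(t)$, and let $e_i$ be the coordinate vectors. For small $\rho>0$, (R2) gives a function $\beta$, integrable near $t$, that dominates $|H_s(a,b)|$ and all $|H_s(a,b\pm\rho e_i)|$. For a.e. $s$ near $t$, the convex function $H_s(a,\cdot)$ thus has a subgradient $v$ at $b$ with $|v_i|\le2\beta(s)/\rho$. Since $L(s,a,v)=b\cdot v-H_s(a,b)$, the function $\Phi^L(\cdot,a)$ is integrable near $t$.

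The same argument applies to $-H_s(\cdot,b)$, whose conjugate is $K(s,b,\cdot)$. Hence $\overline{\mathbf X(t)}\subseteq\mathcal X(t^\pm)$ and $\overline{\mathbf Y(t)}\subseteq\mathcal Y(t^\pm)$. The reverse inclusions follow from (R1), applied to $\varepsilon$-neighborhoods. Condition (R3) now implies Hypothesis 3.2.

For a.e. $t$, the recession function of a proper $L(t,x,\cdot)$ is $\sigma_{\mathbf Y(t)}=\sigma_{\mathcal Y(t)}$. So $\hat L=L$, and likewise $\hat K=K$. By (2.1) and (3.2), condition a) of Definition 3.4 becomes $(-\dot y,\dot x)\in\partial H_t(x,y)$. At interior times, the choice $x(t)=x(t^-)$ is admissible and minimizes the cost of the two jumps. This identifies $V_\tau^\Sigma$ and $V_\tau^\emptyset$ with the value functions of [6].

It remains to compare the jump rules. At an interior time write $x_\pm=x(t^\pm)$, $y_\pm=y(t^\pm)$, and $[x]=x_+-x_-$, $[y]=y_+-y_-$. Condition c) on the two sides, with subadditivity, gives
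$$x_+\cdot y_+-x_-\cdot y_-\ge\sigma_{\mathbf Y(t)}([x])+\sigma_{\mathbf X(t)}([y]).$$
The left side equals both $y_+\cdot[x]+x_-\cdot[y]$ and $y_-\cdot[x]+x_+\cdot[y]$. The one-sided limits lie in the closed constraint sets. Therefore
$$[x]\in\mathcal N_{\overline{\mathbf Y(t)}}(y_-)\cap\mathcal N_{\overline{\mathbf Y(t)}}(y_+),\qquad[y]\in\mathcal N_{\overline{\mathbf X(t)}}(x_-)\cap\mathcal N_{\overline{\mathbf X(t)}}(x_+).\tag{6.3}$$
This is the rule of [6, Definition 3.7]. Conversely, (6.3) implies c) for the representatives that are left-continuous on $(\tau,T)$. At $\tau^+$ and $T^-$, condition c) is exactly the list of endpoint conditions in [6, Theorem 3.8] when $\mathcal S=\Sigma$, and in [6, Theorem 3.10] when $\mathcal S=\emptyset$. ∎

## 7. Examples

### 7.1. Example 1: the order of the jumps matters

Let $n=T=2$, $a=(3,-4)$ and $b=(-4,3)$. For $t<1$ put $c(t)=a$ and $\mathbf X(t)=\{x_1\ge0\}$. For $t\ge1$ put $c(t)=b$ and $\mathbf X(t)=\{x_2\ge0\}$. Take
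$$L(t,x,v)=|v|+\tfrac12|x-c(t)|^2+\delta_{\mathbf X(t)}(x),\qquad g=\delta_{\{b\}} .$$
Then $\mathcal Y\equiv\mathbb B$. Hypothesis 3.2 holds with $\bar y=0$ and with the arc $\bar x$ that rests at $(1,1)$ until time $1$ and then moves linearly to $b$. On its domain, $J^L_0(x)=\operatorname{Var}x+\frac12\int|x-c|^2dt$.

For $\mathcal S=\Sigma$, the point $m=x(1)$ must lie in the first quadrant. There,
$$|m-a|+|b-m|\ge10-\tfrac15(a+b)\cdot m=10+\tfrac15(m_1+m_2).$$
Hence $V_0^\Sigma(a)=10$, and every optimal arc has $x(1)=0$ and $x=c$ a.e. One characteristic is the following.

| | $t<1$ | $t=1$ | $t>1$ |
|---|---|---|---|
| $x(t)$ | $(3,-4)$ | $(0,0)$ | $(-4,3)$ |
| $y(t)$ | $(-\frac35,\frac45)$ | $(-\frac45,\frac45)$ | $(-\frac45,\frac35)$ |

Condition c) forces these values of $y(1^\pm)$ on every characteristic with $x(0)=a$. The total jump $b-a$ is normal to $\mathbb B$ at neither of them, so the rule (6.3) fails.

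For $\mathcal S=\emptyset$, the state may jump straight from $a$ to $b$, and $V_0^\emptyset(a)=7\sqrt2<10$. By Theorem 3.3, $V_0^\Sigma$ is the closure of the value function of (P), while $V_0^\emptyset$ is the conjugate of that of (D). So the two absolutely continuous problems have a duality gap, although both are strictly feasible.

### 7.2. Example 2: the additional normal cones are needed

Let $n=T=1$, and let $Z\subset[0,1]$ be closed, nowhere dense and of positive measure. Put $\mathbf X(t)=\mathbb R$ on $Z$ and $\mathbf X(t)=[0,\infty)$ elsewhere. Take
$$L(t,x,v)=\tfrac12v^2+x+\delta_{\mathbf X(t)}(x),\qquad g(a)=\tfrac12a^2 .$$
Then $\mathcal X\equiv[0,\infty)$ and $\mathcal Y\equiv\mathbb R$. The arcs $\bar x=1$ and $\bar y(t)=t$ satisfy Hypothesis 3.2. Conditions (R1) and (R3) also hold, but (R2) does not.

For $\mathcal S=\Sigma$ and $\xi=0$, the only minimizer is $x=0$, and $(x,y)=(0,0)$ is a characteristic. No $y\in\mathbf{BV}$ solves $(-\dot y,\dot x)\in\partial H_t(x,y)$ along this minimizer. Indeed, that inclusion would give $y=\dot x=0$ a.e., and also $\dot y=1$ a.e. on $Z$.

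### 7.3. Example 3: pointwise interiority is not enough

Let $n=1$. Let $\epsilon(t)>0$ be bounded and measurable, with essential infimum zero on every interval. Let $u$ be bounded, measurable and not a.e. equal to a $\mathbf{BV}$ function. Take
$$L(t,x,v)=\tfrac12(v-u(t))^2+\delta_{[-\epsilon(t),\epsilon(t)]}(x),\qquad g(a)=\tfrac12a^2 .$$
The arcs $\bar x=\bar y=0$ satisfy (R3). The only feasible arc of (P) is $x=0$, so every real number is a subgradient of the value function at $0$. However, $\mathcal Y\equiv\mathbb R$, and the Hamiltonian inclusion along $x=0$ requires $y=-u$ a.e. No costate of bounded variation exists. Thus the uniformity in (2.2) cannot be replaced by the pointwise condition (R3).
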